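\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[lmargin=2cm,rmargin=2cm,tmargin=2cm,bmargin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbf{N}}
\newcommand{\C}{\mathbf{C}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\st}{\ :\ }
\newcommand{\A}{\mathrm{A}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
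\DeclareMathOperator{\conv}{conv}
\newcommand{\proj}[1]{| #1 \rangle\!\langle #1 |}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ket}[1]{| #1 \rangle}

\begin{document}

\title[A de Finetti reduction for separable states]{A de Finetti reduction for separable states and\\ weak multiplicativity for all symmetric tests}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Weak multiplicativity of the support function $h_{sep}$ limits what unentangled parties can gain by correlating their answers to $n$ parallel copies of a test. Lancien and Winter proved a dimension-dependent form of it. Nilsson, and Guo, Yao and Zhou, recently obtained the optimal one: the passing probability is at most the square root of that of the best i.i.d.~separable strategy. In these results each copy is measured separately.

We extend the square root bound to every permutation-invariant test on $n$ copies of a finite-dimensional multipartite system, however collective, at the price of a factor $\binom{n+d^2-1}{n}$. Here $d$ is the dimension of one copy, or the output dimension of a channel through which each copy is first sent. No larger exponent is valid in all local dimensions, and the degree of the pre-factor is optimal within a factor $4$. The bound comes from a de Finetti reduction for separable states. We derive it from the known theorem on tensor powers through a new general principle: a symmetric state which does no better on tensor power tests than the i.i.d.~elements of a compact convex set is dominated by a polynomial multiple of a fixed mixture of them. We also show that i.i.d.~separable blocks, of a non-explicit length depending only on $\epsilon$ and the local dimensions, are optimal up to $O(e^{\epsilon n})$ for all symmetric tests, and we give a single-letter formula for the regularized fidelity of separability of real states.
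\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A verifier who examines $n$ quantum systems would like to assume that they were prepared independently and identically. De Finetti reductions justify such an assumption by means of an operator inequality. The prototype, due to Christandl, K\"onig and Renner \cite{CKR}, states that for a Hilbert space $\cH$ of dimension $d$, all permutation-invariant states $\rho$ on $\cH^{\otimes n}$ obey
\begin{equation}
\label{eq:CKR}
\rho\leq c_{n,d}\int\sigma^{\otimes n}\,\dd\sigma,\qquad c_{n,d}=\binom{n+d^2-1}{n}\leq(n+1)^{d^2-1},
\end{equation}
where $\dd\sigma$ is a fixed probability measure on the states on $\cH$. If $\rho$ is subject to a constraint, one would like the right hand side to inherit it. Building on \cite{DSW}, Lancien and Winter \cite{LW} studied this problem for convex constraints, and above all for separability. Let $h_{sep}(M)$ be the largest probability with which a separable state passes the test $0\leq M\leq\Id$. Their main theorem \cite[Theorem 3.3]{LW} is the following weak multiplicativity property of bipartite tests:
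\[
h_{sep}(M)\leq1-\delta\ \Rightarrow\ h_{sep}(M^{\otimes n})\leq\left(1-\frac{\delta^2}{5\|M\|_2^2}\right)^n.
\]
The norm $\|M\|_2$ may grow with the dimension. A dimension-free bound, asked for by Montanaro \cite{Montanaro} and relevant to unentangled quantum proofs \cite{HM}, was recently found by Nilsson \cite{Nilsson} and independently by Guo, Yao and Zhou \cite{GYZ}. For any number of parties,
\begin{equation}
\label{eq:known}
h_{sep}(M^{\otimes n})\leq h_{sep}(M)^{n/2},
\end{equation}
and the exponent $1/2$ is optimal. These authors also obtained the optimal concentration bound for the number of passed tests. Consequences for entanglement measures are drawn in \cite{GYZ,Yang}.

The test $M^{\otimes n}$ and its threshold variants measure the copies one by one. The strength of \eqref{eq:CKR}, in contrast, is that it applies to any symmetric procedure, including collective ones such as spectrum estimation or optimal hypothesis testing. We show here that weak multiplicativity holds in this generality. For a test $R$ on $n$ copies, let $h_{iid}(R)$ be the maximum of $\Tr(R\sigma^{\otimes n})$ over single-copy separable states $\sigma$. Our main result, Theorem \ref{th:main}, is that every permutation-invariant test $0\leq R\leq\Id$ satisfies
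\begin{equation}
\label{eq:main-intro}
h_{sep}(R)\leq c_{n,d}\,\sqrt{h_{iid}(R)}.
\end{equation}
If the test begins by sending each copy through the same channel, then $d$ can be taken to be the output dimension of that channel, regardless of the size of the parties' systems. Inequality \eqref{eq:known} and its threshold version correspond to a channel which outputs one classical bit.

We use the multiplicativity theorem behind \eqref{eq:known} as an input, and we do not improve on it for the tests $M^{\otimes n}$ themselves. The new step is the passage from tensor power tests to an operator inequality. For probability distributions, passages of this kind can be made with the method of types (see \cite[Lemma 28]{Lami-CS} for a classical constrained reduction). For non-commuting operators we rely instead on the Cauchy--Leray formula of complex analysis. The closest earlier result that we know of is Finski's theorem \cite{Finski} that injective and projective norms of symmetric tensors over a finite-dimensional complex normed space agree up to subexponential factors.

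Section \ref{sec:convex} establishes a de Finetti reduction for an arbitrary compact convex constraint, with the same pre-factor as in \eqref{eq:CKR}. In Section \ref{sec:sep} we apply it to separable states, prove \eqref{eq:main-intro}, and discuss its consequences and its optimality. Section \ref{sec:blocks} shows that the square root can be traded for a factor $O(e^{\epsilon n})$ if single copies are replaced by blocks of bounded, but non-explicit, length. In Section \ref{sec:equivalence} we prove an exact equivalence between de Finetti reductions and bounds on support functions or on fidelities, and we use the same tools to compute the regularized fidelity of separability of real states.

\section{De Finetti reductions under convex constraints}
\label{sec:convex}

\subsection{A reproducing formula adapted to an arbitrary norm}

We begin with some notation. All Hilbert spaces are complex and finite-dimensional, and $|\cH|$ is the dimension of $\cH$. We write $\cL(\cH)\supset\cP(\cH)\supset\cD(\cH)$ for the operators, the positive semidefinite operators and the states on $\cH$. An operator on $\cH^{\otimes n}$ is \emph{symmetric} if it commutes with the permutations of the $n$ factors. The symmetric operators form the space $\Sym^n(\cL(\cH))$, which is spanned by the tensor powers $X^{\otimes n}$ and has dimension $c_{n,|\cH|}$. The fidelity of $\rho,\sigma\in\cP(\cH)$ is $F(\rho,\sigma)=\|\rho^{1/2}\sigma^{1/2}\|_1$. For a non-empty compact set $\cK\subset\cP(\cH)$ and $M,\rho\in\cP(\cH)$, we put
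\[
h_{\cK}(M)=\max_{\sigma\in\cK}\Tr(M\sigma)\quad\text{and}\quad F(\rho,\cK)=\max_{\sigma\in\cK}F(\rho,\sigma).
\]
As in \cite{LW}, we remove polynomial pre-factors by the \emph{tensor power trick}: if $a_n\geq0$ satisfies $a_{n+m}\geq a_na_m$ and $a_n\leq\mathrm{poly}(n)\,b^n$ for all $n,m$, then $a_n\leq b^n$ for all $n$.

The usual proof of \eqref{eq:CKR} rests on Schur's formula. If $V$ is a Hilbert space of dimension $D$ and $\dd z$ is the uniform probability measure on its unit sphere, then the projector onto $\Sym^n(V)$ is
\begin{equation}
\label{eq:schur}
P_{\Sym^n(V)}=\binom{n+D-1}{n}\int\proj{z}^{\otimes n}\,\dd z.
\end{equation}
We need a version of \eqref{eq:schur} for a non-Euclidean norm. For smooth norms, the next lemma is the homogeneous expansion of the classical Cauchy--Leray formula for convex domains \cite[Chapter IV]{Range}. We give a direct proof, since the positivity of the measure is essential to us. Polynomials are always holomorphic.

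\begin{lemma}
\label{lemma:leray}
Let $V$ be a complex normed space of dimension $D$, with closed unit ball $B$ and closed dual unit ball $B^*$. There exists a probability measure $\nu$ on $B\times B^*$ such that, for any $n\in\N$, any homogeneous polynomial $f$ of degree $n$ on $V$ and any $x\in V$,
\[
f(x)=\binom{n+D-1}{n}\int_{B\times B^*}f(z)\,w(x)^n\,\dd\nu(z,w).
\]
\end{lemma}

\begin{proof}
Identify $V$ and its dual with $\C^D$, through the bilinear pairing $w\cdot x=\sum_jw_jx_j$. Denote by $\|\cdot\|$, $\|\cdot\|_*$ and $|\cdot|$ the given, the dual and the Euclidean norm. Assume first that $\|\cdot\|$ is $C^\infty$ away from $0$. For $0\leq t\leq1$ and $z\neq0$, set
\[
\varphi_t(z)=(1-t)|z|^2+t\|z\|^2,\qquad w_t=\left(\frac{\partial\varphi_t}{\partial z_j}\right)_{j},\qquad J_t=\det\left(\frac{\partial^2\varphi_t}{\partial z_j\partial\bar z_l}\right)_{j,l}.
\]
The function $\varphi_t$ is convex, hence plurisubharmonic, so $J_t\geq0$. Differentiating $\varphi_t(\lambda z)=|\lambda|^2\varphi_t(z)$ in $\lambda$ and in $z$ gives
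\begin{equation}
\label{eq:homogeneity}
w_t(z)\cdot z=\varphi_t(z),\qquad w_t(\lambda z)=\bar\lambda\,w_t(z),\qquad J_t(\lambda z)=J_t(z)\qquad(\lambda\in\C\setminus\{0\}).
\end{equation}
The derivative of $\varphi_1$ at $z$ in the direction $x$ equals $2\,\mathrm{Re}(w_1(z)\cdot x)$, and it is at most $2\|z\|\|x\|$ by the triangle inequality. Thus $\|w_1(z)\|_*\leq\|z\|$.

For a polynomial $G$ on $\C^D\times\C^D$, define
\[
I_t(G)=\pi^{-D}\int_{\C^D}G(z,w_t(z))\,e^{-\varphi_t(z)}J_t(z)\,\dd\mathrm{vol}(z).
\]
We claim that $I_1(G)=I_0(G)$. The form
\[
\Omega=G(z,w)\,e^{-w\cdot z}\,\dd z_1\wedge\cdots\wedge\dd z_D\wedge\dd w_1\wedge\cdots\wedge\dd w_D
\]
is a holomorphic $2D$-form on $\C^{2D}$, so it is closed. Pull it back by $\Gamma(t,z)=(z,w_t(z))$ and apply Stokes' theorem on $[0,1]\times\{r\leq|z|\leq r'\}$. On a slice where $t$ is constant, only the $\dd\bar z_l$ components of the $\dd w_j$ survive. By \eqref{eq:homogeneity}, the pull-back there is the integrand of $I_t(G)$, up to a non-zero constant depending only on $D$. Next, the first derivatives of $\Gamma$ are $O(1+|z|)$ by homogeneity, and $\varphi_t(z)\geq a|z|^2$ for some $a>0$. So the face $|z|=r$ contributes $O(r^{2D-1})$ as $r\to0$, and the face $|z|=r'$ contributes at most $\mathrm{poly}(r')\,e^{-ar'^2}$. The claim follows by letting $r\to0$ and $r'\to\infty$.

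Now $I_0(G)=\mathbf{E}\,G(\zeta,\bar\zeta)$, where $\zeta$ is a standard complex Gaussian vector, whose moments are $\mathbf{E}\,\zeta^\alpha\bar\zeta^{\alpha'}=\alpha!\,\delta_{\alpha\alpha'}$. The choice $G=1$ shows that $\dd m=\pi^{-D}e^{-\varphi_1}J_1\,\dd\mathrm{vol}$ is a probability measure. The choices $G=(w\cdot z)^n$ and $G=f(z)(w\cdot x)^n$ give
\[
\int\|z\|^{2n}\,\dd m(z)=\frac{(n+D-1)!}{(D-1)!}\qquad\text{and}\qquad\int f(z)\,(w_1(z)\cdot x)^n\,\dd m(z)=n!\,f(x).
\]
Put $u=z/\|z\|$. The density of $m$ is a function of $\|z\|$ times a function of $u$, so these two variables are independent under $m$. Moreover, the last integrand is $\|z\|^{2n}f(u)(w_1(u)\cdot x)^n$. Dividing the second identity by the first, we see that the law $\nu$ of $(u,w_1(u))$ has the required property.

For a general norm, consider the norms $\|z\|_{(p)}=\big(\int_{B^*}|w\cdot z|^{2p}\,\dd w\big)^{1/2p}$, $p\in\N$, where $\dd w$ is the uniform probability measure on $B^*$. They are smooth away from $0$ and increase to $\|z\|$, uniformly on $B$ by Dini's theorem. The corresponding measures $\nu_p$ are therefore supported in $(1+o(1))(B\times B^*)$, and any weak limit point of them is a suitable $\nu$.
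\end{proof}

\subsection{From tensor power tests to an operator inequality}

To apply Lemma \ref{lemma:leray}, we have to extend a support function from the positive cone to a norm on all operators. Let us write
\[
Z\prec(X,Y)\quad\text{if}\quad\begin{pmatrix}X&Z\\Z^\dagger&Y\end{pmatrix}\geq0.
\]
This holds if and only if $X,Y\geq0$ and $Z=X^{1/2}UY^{1/2}$ for some contraction $U$ \cite[Chapter 1]{Bhatia}. In particular $Z\prec(|Z^\dagger|,|Z|)$, where $|Z|=(Z^\dagger Z)^{1/2}$. Taking tensor powers of the factorization and using the Cauchy--Schwarz inequality, we also get, for any $\rho\geq0$ on $n$ copies,
\begin{equation}
\label{eq:block-CS}
Z\prec(X,Y)\ \Rightarrow\ \left|\Tr\left(Z^{\otimes n}\rho\right)\right|^2\leq\Tr\left(X^{\otimes n}\rho\right)\Tr\left(Y^{\otimes n}\rho\right).
\end{equation}

\begin{lemma}
\label{lemma:norm}
Let $\cK\subset\cP(\cH)$ be a compact convex set containing a positive definite operator. Equip $\cL(\cH)$ with the norm $\|M\|_{\cK}=\max_{\sigma,\tau\in\cK}\|\tau^{1/2}M\sigma^{1/2}\|_1$.
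\begin{enumerate}
\item[(i)] For the pairing $\Tr(WM)$, the dual unit ball is $\mathcal{W}=\{W\st\exists\ \sigma,\tau\in\cK,\ W\prec(\sigma,\tau)\}$.
\item[(ii)] If $\|M\|_{\cK}<1$, then there exist $M_1,M_2\geq0$ such that $M\prec(M_1,M_2)$ and $h_{\cK}(M_1)\,h_{\cK}(M_2)\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\mathcal{W}$ is compact, convex and invariant under multiplication by phases. Writing its elements as $\sigma^{1/2}U\tau^{1/2}$ shows that $\max_{W\in\mathcal{W}}|\Tr(WM)|=\|M\|_{\cK}$. So (i) follows from the bipolar theorem.

For (ii), let $\mathcal{C}$ be the convex set of pairs $(M_1,M_2)$ with $M\prec(M_1,M_2)$. If $\sigma,\tau$ are positive definite and $Z=\tau^{1/2}M\sigma^{1/2}$, then the pair
\[
M_1=\tau^{-1/2}|Z^\dagger|\tau^{-1/2},\qquad M_2=\sigma^{-1/2}|Z|\sigma^{-1/2}
\]
belongs to $\mathcal{C}$, and $\Tr(\tau M_1)+\Tr(\sigma M_2)=2\|Z\|_1$. For arbitrary $\sigma,\tau\in\cK$, apply this to $\sigma+\epsilon\Id$ and $\tau+\epsilon\Id$ and let $\epsilon\to0$. This yields
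\[
\sup_{\sigma,\tau\in\cK}\ \inf_{(M_1,M_2)\in\mathcal{C}}\big[\Tr(\tau M_1)+\Tr(\sigma M_2)\big]\leq2\|M\|_{\cK}<2.
\]
The bracket is bilinear and $\cK\times\cK$ is compact and convex, so the minimax theorem provides $(M_1,M_2)\in\mathcal{C}$ with $h_{\cK}(M_1)+h_{\cK}(M_2)<2$. The product of these two non-negative numbers is then at most $1$.
\end{proof}

We can now prove that tensor power tests are enough to certify a de Finetti reduction.

\begin{theorem}
\label{th:convex}
Let $\cK\subset\cP(\cH)$ be a non-empty compact convex set, and $d=|\cH|$. There exists a probability measure $\mu$ on $\cK$ with the following property. For any $n\in\N$, any symmetric $\rho\in\cP(\cH^{\otimes n})$ such that
\begin{equation}
\label{eq:hypothesis}
\forall\ M\in\cP(\cH),\quad\Tr\left(M^{\otimes n}\rho\right)\leq h_{\cK}(M)^n
\end{equation}
satisfies
\[
\rho\leq c_{n,d}\int_{\cK}\sigma^{\otimes n}\,\dd\mu(\sigma).
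\]
\end{theorem}

\begin{proof}
Let $\Pi$ be the projector onto the sum of the supports of the elements of $\cK$. By convexity, it is the support projector of one of them. For $t\geq1$ and $M=\Pi+t(\Id-\Pi)$, we have $M^{\otimes n}\geq t(\Id-\Pi^{\otimes n})$, while $h_{\cK}(M)$ does not depend on $t$. So \eqref{eq:hypothesis} forces $\rho$ to be supported in the range of $\Pi^{\otimes n}$. If $\Pi=0$ we are done. Otherwise we replace $\cH$ by the range of $\Pi$, which does not increase $c_{n,d}$. We may thus assume that $\cK$ contains a positive definite operator.

Let $\nu$ be the measure that Lemma \ref{lemma:leray} associates with $(\cL(\cH),\|\cdot\|_{\cK})$. By Lemma \ref{lemma:norm}(i), it is carried by pairs $(M,W)$ with $\|M\|_{\cK}\leq1$ and $W\in\mathcal{W}$. A continuous surjection between compact metric spaces has a Borel section, so we can choose $\sigma_W,\tau_W\in\cK$ depending measurably on $W$ and such that $W\prec(\sigma_W,\tau_W)$. Define $\mu$ as the average of the laws of $\sigma_W$ and $\tau_W$ under $\nu$. It depends only on $\cK$.

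Given $\rho$ as in the statement, consider the polynomial $f(M)=\Tr(M^{\otimes n}\rho)$ on $\cL(\cH)$. If $\|M\|_{\cK}<1$, then Lemma \ref{lemma:norm}(ii), together with \eqref{eq:block-CS} and \eqref{eq:hypothesis}, gives
\[
|f(M)|^2\leq f(M_1)f(M_2)\leq\big(h_{\cK}(M_1)h_{\cK}(M_2)\big)^n\leq1.
\]
By continuity, $|f|\leq1$ on the closed unit ball. Next, Lemma \ref{lemma:leray} says that the symmetric operator
\[
\Delta=\rho-c_{n,d}\int f(M)\,W^{\otimes n}\,\dd\nu(M,W)
\]
satisfies $\Tr(X^{\otimes n}\Delta)=0$ for all $X\in\cL(\cH)$. As $\Delta^\dagger$ is a linear combination of tensor powers, $\Delta=0$. Finally, for any vector $\ket{v}$, inequality \eqref{eq:block-CS} applied to $\proj{v}$ yields
\[
\bra{v}\rho\ket{v}\leq c_{n,d}\int\left|\bra{v}W^{\otimes n}\ket{v}\right|\dd\nu\leq c_{n,d}\int\frac{\bra{v}\sigma_W^{\otimes n}\ket{v}+\bra{v}\tau_W^{\otimes n}\ket{v}}{2}\,\dd\nu=c_{n,d}\int_{\cK}\bra{v}\sigma^{\otimes n}\ket{v}\,\dd\mu(\sigma).\qedhere
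\]
\end{proof}

\begin{remark}
The choice $\cK=\cD(\cH)$ gives back \eqref{eq:CKR}. Linear constraints are covered too. Let $\rho$ be a symmetric state with $\cN^{\otimes n}(\rho)=\tau_0^{\otimes n}$, for a channel $\cN$ and a state $\tau_0$, and let $\cK=\{\sigma\in\cD(\cH)\st\cN(\sigma)=\tau_0\}$. By semidefinite programming duality, $h_{\cK}(M)$ is the infimum of $\Tr(Y\tau_0)$ over Hermitian $Y$ with $M\leq\cN^*(Y)$. For $M\geq0$, any such $Y$ satisfies $M^{\otimes n}\leq\cN^*(Y)^{\otimes n}$, so \eqref{eq:hypothesis} holds. The states violating the constraint, which receive an exponentially small weight in \cite{DSW,LW}, can thus be left out altogether. When $\cN$ is a partial trace, a reduction of this form is due to Fawzi and Renner \cite{FR}.
\end{remark}

\section{Symmetric tests on separable states via de Finetti reduction approach}
\label{sec:sep}

In this section and the next, $\cH=\A_1\otimes\cdots\otimes\A_k$ is shared between $k\geq2$ parties. A state on $\cH^{\otimes n}$ is called product if it is so across $\A_1^{\otimes n}{:}\cdots{:}\A_k^{\otimes n}$. Each party may therefore entangle its own $n$ systems. We denote by $\cS^{(n)}$ the convex hull of the product states, by $h_{sep}$ its support function, and we write $\cS=\cS^{(1)}$. Our goal is to compare, for symmetric $R\geq0$ on $\cH^{\otimes n}$, the quantities
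\[
h_{sep}(R)=\max_{\rho\in\cS^{(n)}}\Tr(R\rho)\qquad\text{and}\qquad h_{iid}(R)=\max_{\sigma\in\cS}\Tr\left(R\sigma^{\otimes n}\right).
\]
Since $h_{sep}$ is not multiplicative, we cannot apply Theorem \ref{th:convex} with $\cK=\cS$. We first identify a suitable enlargement of $\cS$.

\subsection{Some general facts about conjugate pairs of tests}

Fix an orthonormal basis of each $\A_i$, and let $\overline{M}$ be the entrywise conjugate of $M$ in the resulting product basis. We call $M$ real if $M=\overline{M}$. For $M\geq0$, set
\[
\beta(M)=h_{sep}\left(M\otimes\overline{M}\right)^{1/2}.
\]
The following result is the one from which \eqref{eq:known} is derived.

\begin{theorem}[{\cite[Theorem 1]{GYZ}}, \cite{Nilsson}]
\label{th:paired}
For any $M\in\cP(\A_1\otimes\cdots\otimes\A_k)$ and any $n\in\N$, $\beta(M^{\otimes n})=\beta(M)^n$.
\end{theorem}

Define the compact convex sets
\[
\cQ^{(n)}=\conv\left\{\xi^{1/4}\omega^{1/2}\xi^{1/4}\st\xi,\omega\in\cD(\cH^{\otimes n}),\ \xi\ \text{product}\right\},\qquad\cQ=\cQ^{(1)}.
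\]
Their generators lie halfway between a product state and an arbitrary state. Taking $\xi=\omega$ pure shows that $\cS^{(n)}\subset\cQ^{(n)}$. It is also immediate that $\cQ^{(n)}$ is invariant under permutations of the copies, and that it contains $\kappa^{\otimes n}$ for each $\kappa\in\cQ$. The computation in the next lemma is known (see \cite[Section 2.1]{GYZ} and \cite[Lemma 2.1]{Yang}), and a convex set is already associated with $\beta$ in \cite[Section 5]{GYZ}.

\begin{lemma}
\label{lemma:Q}
For any $n\in\N$ and $M\in\cP(\cH^{\otimes n})$,
\[
h_{\cQ^{(n)}}(M)=\max_{\xi\ \mathrm{product}}\left\|\xi^{1/4}M\xi^{1/4}\right\|_2=\beta(M).
\]
In particular, the elements of $\cQ^{(n)}$ have trace at most $1$.
\end{lemma}

\begin{proof}
The first equality holds because $\omega^{1/2}$ ranges over all positive operators of Hilbert--Schmidt norm $1$. A unit product vector of the doubled system is the vectorization of an operator $X=U\xi^{1/2}$, with $\xi$ a product state and $U$ a product unitary. The expectation of $M\otimes\overline{M}$ in this vector is
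\[
\Tr\left(X^\dagger MXM\right)=\Tr\left[\left(\xi^{1/4}U^\dagger MU\xi^{1/4}\right)\left(\xi^{1/4}M\xi^{1/4}\right)\right]\leq\left\|\xi'^{1/4}M\xi'^{1/4}\right\|_2\left\|\xi^{1/4}M\xi^{1/4}\right\|_2,
\]
where $\xi'=U\xi U^\dagger$ is again a product state. There is equality when $U=\Id$, which proves the second equality. The last assertion is the case $M=\Id$.
\end{proof}

\begin{lemma}
\label{lemma:sqrt}
For any $\kappa\in\cQ$, there exists $\sigma\in\cS$ such that, for any $n\in\N$ and $R\in\cP(\cH^{\otimes n})$,
\[
\left[\Tr\left(R\kappa^{\otimes n}\right)\right]^2\leq\Tr\left(R^2\sigma^{\otimes n}\right).
\]
\end{lemma}

\begin{proof}
For any states $\xi,\omega$ on $\cH^{\otimes n}$, two applications of the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:two-CS}
\left[\Tr\left(R\,\xi^{1/4}\omega^{1/2}\xi^{1/4}\right)\right]^2\leq\Tr\left(R\xi^{1/2}R\xi^{1/2}\right)\leq\left\|R\xi^{1/2}\right\|_2^2=\Tr\left(R^2\xi\right).
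\end{equation}
Write $\kappa$ as a convex combination $\sum_up_u\,\xi_u^{1/4}\omega_u^{1/2}\xi_u^{1/4}$, and put $\sigma=\sum_up_u\xi_u\in\cS$. Draw $u_1,\ldots,u_n$ independently from $p$, and let $\xi=\xi_{u_1}\otimes\cdots\otimes\xi_{u_n}$ and $\omega=\omega_{u_1}\otimes\cdots\otimes\omega_{u_n}$. Then $\kappa^{\otimes n}=\mathbf{E}\,\xi^{1/4}\omega^{1/2}\xi^{1/4}$ and $\sigma^{\otimes n}=\mathbf{E}\,\xi$. It remains to average \eqref{eq:two-CS} and to use the convexity of the square.
\end{proof}

\subsection{Weak multiplicativity of $h_{sep}$ for all symmetric tests}

We first state the de Finetti reduction for separable states. The channel $\cN$ in it may be the identity. Its role is to make the pre-factor independent of the dimensions of $\A_1,\ldots,\A_k$ when only a small register is kept from each copy.

\begin{theorem}
\label{th:sep-reduction}
Let $\cN:\cL(\A_1\otimes\cdots\otimes\A_k)\to\cL(\E)$ be a quantum channel, and $d=|\E|$. There exists a probability measure $\mu$ on $\cN(\cQ)$ such that, for any $n\in\N$ and any symmetric $\rho\in\cQ^{(n)}$, in particular for any symmetric separable state $\rho$,
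\[
\cN^{\otimes n}(\rho)\leq c_{n,d}\int_{\cN(\cQ)}\tau^{\otimes n}\,\dd\mu(\tau).
\]
\end{theorem}

\begin{proof}
For $M\in\cP(\E)$, Lemma \ref{lemma:Q} and Theorem \ref{th:paired} give
\[
\Tr\left(M^{\otimes n}\cN^{\otimes n}(\rho)\right)=\Tr\left(\cN^*(M)^{\otimes n}\rho\right)\leq\beta\left(\cN^*(M)^{\otimes n}\right)=\beta\left(\cN^*(M)\right)^n=h_{\cN(\cQ)}(M)^n.
\]
So Theorem \ref{th:convex} applies to the symmetric operator $\cN^{\otimes n}(\rho)$, with $\cK=\cN(\cQ)$.
\end{proof}

Our main theorem follows. It involves an optimization over a single copy, namely
\[
q(R)=\max_{\kappa\in\cQ}\Tr\left(R\kappa^{\otimes n}\right),\qquad R\in\cP(\cH^{\otimes n}).
\]

\begin{theorem}
\label{th:main}
Let $\cN:\cL(\A_1\otimes\cdots\otimes\A_k)\to\cL(\E)$ be a quantum channel, and $d=|\E|$. Let $n\in\N$, let $T$ be a symmetric operator on $\E^{\otimes n}$ with $0\leq T\leq\Id$, and set $R=(\cN^*)^{\otimes n}(T)$. Then,
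\begin{equation}
\label{eq:main}
h_{sep}(R)\leq c_{n,d}\,q(R)\leq c_{n,d}\,\sqrt{h_{iid}(R)}.
\end{equation}
Moreover, $q(R)$ determines the value of the conjugate pair $R\otimes\overline{R}$ up to the same factor:
\begin{equation}
\label{eq:two-sided}
q(R)\leq h_{sep}\left(R\otimes\overline{R}\right)^{1/2}\leq c_{n,d}\,q(R).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lemma:Q}, the middle term of \eqref{eq:two-sided} is the maximum of $\Tr(R\rho)$ over $\rho\in\cQ^{(n)}$. It is at least $q(R)$, and at least $h_{sep}(R)$, because $\cQ^{(n)}$ contains both the operators $\kappa^{\otimes n}$ and $\cS^{(n)}$. As $R$ is symmetric, averaging over permutations shows that the maximum is attained at a symmetric $\rho$. For this $\rho$, Theorem \ref{th:sep-reduction} gives
\[
\Tr(R\rho)=\Tr\left(T\,\cN^{\otimes n}(\rho)\right)\leq c_{n,d}\max_{\kappa\in\cQ}\Tr\left(T\,\cN(\kappa)^{\otimes n}\right)=c_{n,d}\,q(R).
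\]
This proves \eqref{eq:two-sided} and the first inequality in \eqref{eq:main}. Since $0\leq R\leq\Id$, we have $R^2\leq R$, and the second inequality in \eqref{eq:main} follows from Lemma \ref{lemma:sqrt}.
\end{proof}

The symmetry assumption costs a verifier nothing: shuffling the copies at random makes any test symmetric and does not change its behaviour on i.i.d.~states.

To see how the earlier results fit in, let $\cN$ be the binary measurement $(M,\Id-M)$, so that $c_{n,2}\leq(n+1)^3$, and put $s=h_{sep}(M)$. If $T$ demands that all $n$ outcomes be positive, then $R=M^{\otimes n}$ and $h_{iid}(R)=s^n$. If $T$ demands at least $xn$ positive outcomes, with $x>s$, then $h_{iid}(R)\leq e^{-nD(x\|s)}$ by the Chernoff bound, where $D$ is the relative entropy in nats. In both cases the tensor power trick removes the pre-factor from \eqref{eq:main}, leaving the bounds $s^{n/2}$ and $e^{-nD(x\|s)/2}$ of \cite{GYZ,Nilsson}.

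Here are two consequences for collective measurements. The first is a concentration bound for the spectrum estimator of Keyl and Werner \cite{KW}. For a partition $\lambda$ of $n$ into at most $d$ parts, let $P_\lambda$ be the associated Schur--Weyl projector on $\E^{\otimes n}$. Let $\mathrm{spec}(\tau)$ be the vector of eigenvalues of $\tau$ in non-increasing order.

\begin{corollary}
Let $\cN$ and $d$ be as in Theorem \ref{th:main}. For any $\rho\in\cS^{(n)}$ and any such partition $\lambda$,
\[
\Tr\left(P_\lambda\,\cN^{\otimes n}(\rho)\right)\leq(n+1)^{5d^2/4}\exp\left(-\frac{n}{2}\inf_{\sigma\in\cS}D\big(\lambda/n\,\big\|\,\mathrm{spec}(\cN(\sigma))\big)\right).
\]
\end{corollary}

\begin{proof}
Any state $\tau$ on $\E$ satisfies $\Tr(P_\lambda\tau^{\otimes n})\leq(n+1)^{d(d-1)/2}e^{-nD(\lambda/n\|\mathrm{spec}(\tau))}$, see \cite{CM}. Insert this into \eqref{eq:main}, with $T=P_\lambda$.
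\end{proof}

The second concerns the certification of entanglement. For a state $\rho$ on $\cH$ and $0\leq\epsilon<1$, let $b_{sep}(n,\epsilon)$ be the minimum of $h_{sep}(T)$ over all tests $0\leq T\leq\Id$ with $\Tr(T\rho^{\otimes n})\geq1-\epsilon$. Define $b_{iid}(n,\epsilon)$ in the same way from $h_{iid}$.

\begin{corollary}
\label{cor:testing}
For any state $\rho$ on $\cH$, any $n\in\N$ and any $0\leq\epsilon<1$,
\[
b_{iid}(n,\epsilon)\leq b_{sep}(n,\epsilon)\leq c_{n,|\cH|}\sqrt{b_{iid}(n,\epsilon)}.
\]
\end{corollary}

\begin{proof}
The first inequality holds because $h_{iid}\leq h_{sep}$. For the second, symmetrize a test which is optimal for $b_{iid}(n,\epsilon)$, and apply Theorem \ref{th:main} with $\cN$ the identity.
\end{proof}

By the generalized quantum Stein's lemma \cite{HY,Lami-Stein}, for fixed $0<\epsilon<1$ the quantity $-\frac1n\log b_{sep}(n,\epsilon)$ tends to the regularized relative entropy of entanglement $E_R^\infty(\rho)$. Hence all limit points of $-\frac1n\log b_{iid}(n,\epsilon)$ lie between $E_R^\infty(\rho)$ and $2E_R^\infty(\rho)$. Note that Corollary \ref{cor:testing} also applies when $\epsilon$ decays with $n$.

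\subsection{Optimality of the exponent and size of the pre-factor}

If $R$ is real, then $h_{sep}(R^{\otimes2m})=\beta(R^{\otimes m})^2=\beta(R)^{2m}$ for all $m$, by Theorem \ref{th:paired}. So by \eqref{eq:two-sided}, when a real symmetric test is itself repeated, $q(R)$ gives its value per repetition up to the factor $c_{n,d}$. We now turn to the comparison with $h_{iid}$. The example in part (i) below is the standard one for \eqref{eq:known}, see \cite{Montanaro,GYZ}.

\begin{proposition}
\label{prop:optimal}
Consider the inequality $h_{sep}(R)\leq c_{n,d}\,h_{iid}(R)^{1/2}$ of Theorem \ref{th:main}.
\begin{enumerate}
\item[(i)] No exponent $\alpha>1/2$ is valid in all local dimensions, even for $k=d=2$ and with any pre-factor which is subexponential in $n$.
\item[(ii)] For each $d\geq2$, the pre-factor $c_{n,d}=O(n^{d^2-1})$ cannot be replaced by $o\big(n^{(d^2-1)/4}\big)$.
\end{enumerate}
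\end{proposition}

\begin{proof}
(i) Let $M$ be the antisymmetric projector on $\C^m\otimes\C^m$, and $R=M^{\otimes n}$ with $n$ even. Then $h_{iid}(R)=2^{-n}$. Since $M$ is real, Lemma \ref{lemma:Q} with $\xi$ maximally mixed gives $h_{sep}(M\otimes M)\geq(1-1/m)/2$, so $h_{sep}(R)\geq[(1-1/m)/2]^{n/2}$. For $m$ large enough, $(1-1/m)/2>4^{-\alpha}$, and $h_{sep}(R)/h_{iid}(R)^\alpha$ grows exponentially with $n$.

(ii) Let $|\A_1|=d$, let $\cN$ trace out the other parties, and let $n$ be a multiple of $d$. Take for $T$ the projector onto the $SU(d)$-invariant vectors of $\A_1^{\otimes n}$. The first party can prepare such a vector, so $h_{sep}(R)=1$. For a state $\tau$ on $\A_1$, the operator $\tau^{\otimes n}$ acts on these vectors as the scalar $(\det\tau)^{n/d}\leq d^{-n}$. By the hook length formula and Stirling's formula,
\[
h_{iid}(R)\leq d^{-n}\Tr T=d^{-n}\,n!\prod_{i=0}^{d-1}\frac{i!}{(n/d+i)!}=O\left(n^{-(d^2-1)/2}\right).\qedhere
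\]
\end{proof}

\section{Symmetric tests on separable states via holomorphic extension approach}
\label{sec:blocks}

The square root in Theorem \ref{th:main} is the price of comparing with single copies. We show in this section that it disappears if one compares with i.i.d.~blocks of a fixed length. The argument does not use Theorem \ref{th:paired}. Its idea, which is to decompose a polynomial into products of low degree ones by extending it holomorphically, is that of Finski's work on submultiplicative norms \cite[Theorem 1.1]{Finski}.

\subsection{Uniform regularization and extension from polynomial polyhedra}

For $M\in\cP(\cH)$, the sequence $h_{sep}(M^{\otimes n})$ is supermultiplicative, so we may set
\[
h_\infty(M)=\sup_n h_{sep}\left(M^{\otimes n}\right)^{1/n}=\lim_{n\to\infty}h_{sep}\left(M^{\otimes n}\right)^{1/n}.
\]

\begin{lemma}
\label{lemma:dini}
The function $h_\infty$ is continuous on $\cP(\cH)$. For any $\theta>1$, there exists $m\in\N$ such that $h_\infty(M)^m<\theta^m\,h_{sep}(M^{\otimes m})$ for all non-zero $M\in\cP(\cH)$.
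\end{lemma}

\begin{proof}
Marginals of separable states are separable. So for $t\geq0$, expanding $(M+t\Id)^{\otimes n}$ gives $h_\infty(M+t\Id)\leq h_\infty(M)+t$. As $h_\infty$ is also monotone, it is $1$-Lipschitz for the operator norm. On the compact set $\cD(\cH)$, the continuous functions $h_{sep}(M^{\otimes m})^{1/m}$ are bounded below by $1/|\cH|$, and they increase to $h_\infty(M)$ as $m$ runs through the powers of $2$. By Dini's theorem the convergence is uniform, and we conclude by homogeneity.
\end{proof}

\begin{lemma}
\label{lemma:oka}
Let $p_1,\ldots,p_L$ be homogeneous polynomials of degree $m\geq1$ on $\C^D$, let $\theta>1$, and let
\[
\Lambda=\left\{z\in\C^D\st\forall\ j,\ |z_j|<1\ \text{and}\ \forall\ l,\ |p_l(z)|<1\right\}.
\]
There exists $C_0>0$ such that any homogeneous polynomial $f$, of any degree $n$, can be written in multi-index notation as
\[
f=\sum_{|a|+m|b|=n}\gamma_{ab}\,z^ap^b,\qquad\text{with}\quad|\gamma_{ab}|\leq C_0\,\theta^n\sup_\Lambda|f|.
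\]
\end{lemma}

\begin{proof}
The map $z\mapsto(z,p(z))$ identifies $\Lambda$ with a closed complex submanifold of the open unit polydisc of $\C^{D+L}$. By the Oka--Cartan extension theorem \cite[Section 7.4]{Hormander}, any holomorphic function on such a submanifold extends holomorphically to the polydisc. Restriction is thus a continuous linear surjection between Fr\'echet spaces of holomorphic functions, hence an open map. It follows that there is a constant $C_0$ such that any bounded holomorphic $f$ on $\Lambda$ equals $G(z,p(z))$, where $G$ is holomorphic on the unit polydisc and $|G|\leq C_0\sup_\Lambda|f|$ on the closed polydisc of radius $1/\theta$. By Cauchy's estimates, the Taylor coefficients of $G$ satisfy $|\gamma_{ab}|\leq C_0\,\theta^{|a|+|b|}\sup_\Lambda|f|$. If $f$ is homogeneous of degree $n$, we keep only the terms of degree $n$ in the expansion of $G(z,p(z))$ at $z=0$. These are the terms with $|a|+m|b|=n$, and for them $|a|+|b|\leq n$.
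\end{proof}

\subsection{Near optimality of i.i.d.~blocks}

\begin{theorem}
\label{th:blocks}
Let $\cH=\A_1\otimes\cdots\otimes\A_k$ and $\epsilon>0$. There exist $m\in\N$ and $C>0$, depending only on $\epsilon$ and $|\A_1|,\ldots,|\A_k|$, such that for any multiple $n$ of $m$ and any symmetric $R\in\cP(\cH^{\otimes n})$,
\[
\max_{\sigma\in\cS^{(m)}}\Tr\left(R\,\sigma^{\otimes n/m}\right)\leq h_{sep}(R)\leq Ce^{\epsilon n}\max_{\sigma\in\cS^{(m)}}\Tr\left(R\,\sigma^{\otimes n/m}\right).
\]
\end{theorem}

\begin{proof}
Only the second inequality needs a proof. Given a state $\sigma$ on $\cH^{\otimes j}$, say that a polynomial on $\cL(\cH)$ is \emph{subordinate} to $\sigma$ if it has the form $Z\mapsto\Tr(S\sigma^{1/2}Z^{\otimes j})$ with $\|S\|_2\leq1$. The product of polynomials subordinate to $\sigma$ and to $\sigma'$ is subordinate to $\sigma\otimes\sigma'$. For a homogeneous polynomial $f$ of degree $j$, let $\widetilde f$ be the unique linear form on symmetric operators such that $\widetilde f(Z^{\otimes j})=f(Z)$. Then, for any symmetric operator $Y$ on $\cH^{\otimes j}$,
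\begin{equation}
\label{eq:subordinate}
\max\left\{|\widetilde f(Y)|^2\st f\ \text{subordinate to}\ \sigma\right\}=\left\|\sigma^{1/2}Y\right\|_2^2=\Tr\left(\sigma YY^\dagger\right).
\end{equation}

Put $\theta=e^{\epsilon/4}$ and take $m$ from Lemma \ref{lemma:dini}. By \eqref{eq:subordinate}, for each $Z\neq0$ there is a polynomial $p$, subordinate to a state in $\cS^{(m)}$, with $h_\infty(ZZ^\dagger)^m<\theta^m|p(Z)|^2$. Both sides are continuous in $Z$ and positively homogeneous of degree $2m$. By compactness of the unit sphere, there are finitely many polynomials $p_1,\ldots,p_L$, subordinate to $\sigma_1,\ldots,\sigma_L\in\cS^{(m)}$, such that
\[
\forall\ Z\in\cL(\cH),\quad h_\infty\left(ZZ^\dagger\right)^m\leq\theta^m\max_l|p_l(Z)|^2.
\]
As coordinates $z_1,\ldots,z_D$ on $\cL(\cH)$, we take the matrix entries divided by $\sqrt{|\cH|}$. They are subordinate to the maximally mixed state on $\cH$. Let $\Lambda$ and $C_0$ be given by Lemma \ref{lemma:oka}, and note that $h_\infty(ZZ^\dagger)\leq\theta$ on $\Lambda$. None of these objects depends on $n$ or $R$.

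Now let $n=mN$, and let $\rho\in\cS^{(n)}$ attain $h_{sep}(R)$. By \eqref{eq:subordinate}, there is $f$ subordinate to $\rho$ with $|\widetilde f(R^{1/2})|^2=h_{sep}(R)$, and this $f$ satisfies
\[
\forall\ Z\in\Lambda,\quad|f(Z)|^2\leq\Tr\left(\rho\,(ZZ^\dagger)^{\otimes n}\right)\leq h_\infty\left(ZZ^\dagger\right)^n\leq\theta^n.
\]
So Lemma \ref{lemma:oka} expresses $f$ as a sum of at most $(n+1)^{D+L}$ terms $\gamma_{ab}z^ap^b$, with $|a|+m|b|=n$ and $|\gamma_{ab}|\leq C_0\theta^{3n/2}$. In each of them $b_0=|a|/m$ is an integer, and $z^ap^b$ is subordinate to
\[
\tau_{ab}=\sigma_0^{\otimes b_0}\otimes\sigma_1^{\otimes b_1}\otimes\cdots\otimes\sigma_L^{\otimes b_L},
\]
where $\sigma_0\in\cS^{(m)}$ is maximally mixed. Evaluating at $R^{1/2}$ and using \eqref{eq:subordinate} again, we obtain
\[
h_{sep}(R)\leq C_0^2\,\theta^{3n}(n+1)^{2(D+L)}\max_{a,b}\Tr(R\,\tau_{ab}).
\]
For given $a,b$, let $\sigma=\sum_{l=0}^L(b_l/N)\,\sigma_l\in\cS^{(m)}$. In the expansion of $\sigma^{\otimes N}$, the rearrangements of $\tau_{ab}$ form the most likely type class, so they have total weight at least $(N+1)^{-(L+1)}$. Since $R$ is positive and symmetric, it follows that $\Tr(R\,\tau_{ab})\leq(n+1)^{L+1}\Tr(R\,\sigma^{\otimes N})$. Finally, $C_0^2\,\theta^{3n}(n+1)^{2D+3L+1}\leq Ce^{\epsilon n}$ for a suitable constant $C$.
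\end{proof}

Both $m$ and $C$ come from compactness arguments, and we have no explicit bound on them. For explicit or dimension-free estimates one has to use Theorem \ref{th:main}.

\section{Equivalence between de Finetti reductions and bounds on support functions or fidelities}
\label{sec:equivalence}

In \cite[Section 5]{LW}, exponential decay of support functions and of maximum fidelities are derived from one another, with a loss in the rate in each direction. Theorem \ref{th:convex} leads to a form of this correspondence which has no loss and includes the de Finetti reduction itself.

\subsection{General convex constraints}

We need the following variant of the flexible de Finetti reduction of \cite{DSW,LW}.

\begin{lemma}
\label{lemma:flexible}
Let $d=|\cH|$. For any symmetric $\sigma\in\cP(\cH^{\otimes n})$ and any $M\in\cP(\cH)$,
\[
\Tr\left(M^{\otimes n}\sigma\right)\leq c_{n,d}\max_{\omega\in\cD(\cH)}F\left(\big(M^{1/2}\omega M^{1/2}\big)^{\otimes n},\sigma\right)^2.
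\]
\end{lemma}

\begin{proof}
The left hand side is $\|Z\|_2^2$, where $Z=\sigma^{1/2}(M^{1/2})^{\otimes n}$ is symmetric. By \eqref{eq:schur} in the Hilbert--Schmidt space $\cL(\cH)$, it equals $c_{n,d}$ times the average of $|\Tr(ZY^{\otimes n})|^2$ over $\|Y\|_2=1$. With $\omega=YY^\dagger$, we have
\[
\left|\Tr\left(ZY^{\otimes n}\right)\right|\leq\left\|\sigma^{1/2}\big(M^{1/2}Y\big)^{\otimes n}\right\|_1=F\left(\big(M^{1/2}\omega M^{1/2}\big)^{\otimes n},\sigma\right).\qedhere
\]
\end{proof}

\begin{theorem}
\label{th:equivalence}
Let $d=|\cH|$. For each $n\in\N$, let $\cK^{(n)}\subset\cD(\cH^{\otimes n})$ be a non-empty compact convex set, invariant under permutations, and assume that $\rho\otimes\rho'\in\cK^{(n+m)}$ whenever $\rho\in\cK^{(n)}$ and $\rho'\in\cK^{(m)}$. For a non-empty compact convex set $\cK\subset\cP(\cH)$, the following are equivalent.
\begin{enumerate}
\item[(i)] For all $n\in\N$ and $M\in\cP(\cH)$, $h_{\cK^{(n)}}(M^{\otimes n})\leq h_{\cK}(M)^n$.
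\item[(ii)] There is a probability measure $\mu$ on $\cK$ such that $\sigma\leq c_{n,d}\int\kappa^{\otimes n}\,\dd\mu(\kappa)$ for all $n\in\N$ and all symmetric $\sigma\in\cK^{(n)}$.
\item[(iii)] For all $n\in\N$ and $\rho\in\cP(\cH)$, $F(\rho^{\otimes n},\cK^{(n)})\leq F(\rho,\cK)^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
That (i) implies (ii) is Theorem \ref{th:convex}.

Assume (ii). By concavity of the fidelity, $F(\rho^{\otimes n},\cK^{(n)})$ is attained at a symmetric $\sigma$. By Carath\'eodory's theorem, the integral in (ii) is a convex combination $\sum_lp_l\kappa_l^{\otimes n}$ of at most $c_{n,d}+1$ terms, with $\kappa_l\in\cK$. The fidelity is monotone in its second argument. It is also subadditive in it, because $F(X,\sum_lY_l)$ is the trace norm of the block row matrix $(X^{1/2}Y_l^{1/2})_l$. Hence
\[
F\left(\rho^{\otimes n},\sigma\right)\leq\sum_l\sqrt{c_{n,d}\,p_l}\,F(\rho,\kappa_l)^n\leq(c_{n,d}+1)\,F(\rho,\cK)^n,
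\]
and (iii) follows by the tensor power trick.

Assume (iii). For $\omega\in\cD(\cH)$ and $\kappa\in\cK$, H\"older's inequality gives
\[
F\left(M^{1/2}\omega M^{1/2},\kappa\right)^2=\left\|\kappa^{1/2}M^{1/2}\omega^{1/2}\right\|_1^2\leq\Tr(M\kappa).
\]
As $h_{\cK^{(n)}}(M^{\otimes n})$ is attained at a symmetric state, Lemma \ref{lemma:flexible} bounds it by $c_{n,d}\,h_{\cK}(M)^n$. The tensor power trick yields (i).
\end{proof}

\subsection{The regularized fidelity of separability of real states}

We return to $\cH=\A_1\otimes\cdots\otimes\A_k$. Exponential decay of $F(\rho^{\otimes n},\cS^{(n)})$ for entangled bipartite $\rho$ is established in \cite[Theorem 3.2]{LW}, and the bound $F(\rho,\cS)^{n/2}$ is proved in \cite{GYZ}. Like the latter, the inequality below is a dual form of Theorem \ref{th:paired}. The point of the statement is that, for real states, the set $\cQ$ appearing in our reduction gives the exact rate.

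\begin{theorem}
\label{th:fidelity}
For any state $\rho$ on $\A_1\otimes\cdots\otimes\A_k$ and any $n\in\N$, $F(\rho^{\otimes n},\cS^{(n)})\leq F(\rho,\cQ)^n$. If $\rho$ is real in some product of local orthonormal bases, then
\[
\lim_{n\to\infty}F\left(\rho^{\otimes n},\cS^{(n)}\right)^{1/n}=F(\rho,\cQ).
\]
\end{theorem}

\begin{proof}
The inequality follows from Theorems \ref{th:sep-reduction} and \ref{th:equivalence}. For $\tau\in\cP(\cH)$, set $\phi_n(\tau)=F(\tau^{\otimes n},\cS^{(n)})^2$, with $\phi_0=1$. This sequence is supermultiplicative, so we may define $\phi(\tau)=\sup_n\phi_n(\tau)^{1/n}=\lim_n\phi_n(\tau)^{1/n}$. We have to show that $F(\rho,\cQ)^2\leq\phi(\rho)$. The function $\phi$ is finite, positively homogeneous of degree $1$, invariant under complex conjugation, and strictly positive away from $0$.

We first check that $\phi$ is concave. By joint concavity and homogeneity of the fidelity,
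\[
F\big(X_1+X_2,\,p\sigma_1+(1-p)\sigma_2\big)\geq\sqrt{p}\,F(X_1,\sigma_1)+\sqrt{1-p}\,F(X_2,\sigma_2).
\]
Optimizing over $p\in[0,1]$ and $\sigma_1,\sigma_2\in\cS^{(n)}$ shows that $X\mapsto F(X,\cS^{(n)})^2$ is superadditive. Expanding $(\tau_1+\tau_2)^{\otimes n}$, for non-zero $\tau_1,\tau_2\geq0$, we deduce that
\[
\phi_n(\tau_1+\tau_2)\geq\sum_{j=0}^n\binom{n}{j}\phi_j(\tau_1)\,\phi_{n-j}(\tau_2).
\]
If $0<a_i<\phi(\tau_i)$, then there is $\gamma>0$ such that $\phi_j(\tau_i)\geq\gamma a_i^j$ for all $j\geq0$, and the sum is at least $\gamma^2(a_1+a_2)^n$. So $\phi(\tau_1+\tau_2)\geq\phi(\tau_1)+\phi(\tau_2)$, and $\phi$ is concave.

Let $\Pi$ be the support projector of $\rho$, which is real. The state $\rho$ lies in the relative interior of the cone of positive operators $\tau=\Pi\tau\Pi$. By concavity and homogeneity, there is a Hermitian operator $X=\Pi X\Pi$ such that $\phi(\tau)\leq\Tr(X\tau)$ on this cone, with equality at $\rho$. The operator $\overline{X}$ has the same properties, so after averaging we may assume that $X$ is real. Since $\phi$ is strictly positive, $X$ is positive definite on the range of $\Pi$. Let $M$ be its inverse on that range, extended by $0$. For any state $\omega$,
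\[
\phi\left(M^{1/2}\omega M^{1/2}\right)\leq\Tr\left(XM^{1/2}\omega M^{1/2}\right)=\Tr(\Pi\omega)\leq1.
\]
By Lemma \ref{lemma:flexible} and the tensor power trick, $h_{sep}(M^{\otimes n})\leq1$ for all $n$. As $M$ is real, the case $n=2$ reads $\beta(M)\leq1$, that is, $h_{\cQ}(M)\leq1$. Consequently, for any $\kappa\in\cQ$,
\[
F(\rho,\kappa)^2=\left\|\rho^{1/2}X^{1/2}M^{1/2}\kappa^{1/2}\right\|_1^2\leq\Tr(X\rho)\Tr(M\kappa)\leq\phi(\rho).\qedhere
\]
\end{proof}

\section{Conclusion and outlook}

We have shown that, in finite dimension, a convex constraint can be carried into a de Finetti reduction as soon as it controls tensor power tests, with the same pre-factor as in the unconstrained case. Combined with the multiplicativity of conjugate pairs, this extends weak multiplicativity of $h_{sep}$ to all symmetric tests. A verifier may design any shuffled procedure against i.i.d.~separable states, and its soundness error against all separable states is then at most the square root of the i.i.d.~error, times a polynomial.

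Three questions remain. The optimal degree of that polynomial lies between $(d^2-1)/4$ and $d^2-1$, and we have not determined it. The block length in Theorem \ref{th:blocks} is not effective, and an explicit bound would give a way of computing $h_\infty(M)$ for complex $M$. Finally, for states which are not real, Theorem \ref{th:fidelity} gives only an upper bound on the regularized fidelity of separability.

\begin{thebibliography}{99}

\bibitem{Bhatia} R.~Bhatia, \emph{Positive Definite Matrices}, Princeton University Press, 2007.

\bibitem{CKR} M.~Christandl, R.~K\"onig and R.~Renner, Postselection technique for quantum channels with applications to quantum cryptography, \emph{Phys. Rev. Lett.} 102 (2009), 020504.

\bibitem{CM} M.~Christandl and G.~Mitchison, The spectra of quantum states and the Kronecker coefficients of the symmetric group, \emph{Commun. Math. Phys.} 261 (2006), 789--797.

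\bibitem{DSW} R.~Duan, S.~Severini and A.~Winter, On zero-error communication via quantum channels in the presence of noiseless feedback, \emph{IEEE Trans. Inf. Theory} 62 (2016), 5260--5277.

\bibitem{FR} O.~Fawzi and R.~Renner, Quantum conditional mutual information and approximate Markov chains, \emph{Commun. Math. Phys.} 340 (2015), 575--611.

\bibitem{Finski} S.~Finski, Submultiplicative norms and filtrations on section rings, arXiv:2210.03039.

\bibitem{GYZ} N.~Guo, P.~Yao and H.~Zhou, Exact multiplicativity under conjugate pairing: $\mathrm{QMA}(k)$ parallel repetition, channel norms, and entanglement, arXiv:2612.47141.

\bibitem{HM} A.~W.~Harrow and A.~Montanaro, Testing product states, quantum Merlin-Arthur games and tensor optimization, \emph{J. ACM} 60 (2013), article 3.

\bibitem{HY} M.~Hayashi and H.~Yamasaki, Generalized quantum Stein's lemma and second law of quantum resource theories, arXiv:2408.02722.

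\bibitem{Hormander} L.~H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, third edition, North-Holland, 1990.

\bibitem{KW} M.~Keyl and R.~F.~Werner, Estimating the spectrum of a density operator, \emph{Phys. Rev. A} 64 (2001), 052311.

\bibitem{Lami-Stein} L.~Lami, A solution of the generalised quantum Stein's lemma, arXiv:2408.06410.

\bibitem{Lami-CS} L.~Lami, A doubly composite Chernoff-Stein lemma and its applications, arXiv:2510.06342.

\bibitem{LW} C.~Lancien and A.~Winter, Flexible constrained de Finetti reductions and applications, arXiv:1605.09013.

\bibitem{Montanaro} A.~Montanaro, Weak multiplicativity for random quantum channels, \emph{Commun. Math. Phys.} 319 (2013), 535--555.

\bibitem{Nilsson} Nilsson, theorem on two-copy product tests, cited here as reported in \cite[Section 1.5]{GYZ} and \cite[Lemma 2.1]{Yang}.

\bibitem{Range} R.~M.~Range, \emph{Holomorphic Functions and Integral Representations in Several Complex Variables}, Graduate Texts in Mathematics 108, Springer, 1986.

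\bibitem{Yang} D.~Yang, Conditional entanglement of mutual information is dimension-independent faithful, arXiv:2612.41308.

\end{thebibliography}

\end{document}
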